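\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\widehat{\Omega}}
\newcommand{\OA}{\mathsf{A}}
\newcommand{\OC}{\mathsf{C}}
\newcommand{\OH}{\mathsf{H}}
\newcommand{\ON}{\mathsf{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ui}{u^{\mathrm{inc}}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
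\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Calder\'on Preconditioning on Inflated Multi-Screens,\\
Uniformly in the Thickness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quotient-space BEM treats a multi-screen as a closed surface of zero thickness,
and its Calder\'on preconditioners rely on an exact nullspace. We ask what can
be done when this nullspace is lost, because the screen has a small positive
thickness or because its two sides are meshed differently. We combine the
first-kind and second-kind boundary integral equations, and take the norms and
the preconditioner from one fixed inflated copy of the screen. The method is
stable and quasi-optimal and has a bounded condition number, uniformly in the
mesh size and in the thickness, zero included. This is proved for sound-soft,
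sound-hard and perfectly conducting scatterers at any fixed positive wave
number. We assume that their exteriors are uniformly locally bi-Lipschitz images
of one exterior polyhedral domain, and that the dual-mesh spaces on the boundary
of that domain have the usual stability and approximation properties. Every
polyhedral multi-screen with connected complement and no point contacts lies in
such a family, together with thickenings of every small size. For sound-hard
thin-walled scatterers, quasi-uniform meshes and a small coupling parameter, we
also show that block Calder\'on preconditioning with one additional term has
condition number $O((1+|\log h|)^2)$, uniformly in the thickness.
\end{abstract}

\section{Introduction}

The subject of this paper is time-harmonic scattering by structures assembled
from thin plates, which may meet along junction lines. Let $D\subset\R^3$ be
compact with connected complement $\Omega$, let $\kappa>0$, and let the incident
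field $\ui$ solve the Helmholtz or Maxwell equations in all of $\R^3$. The total
field $u$ solves one of the boundary value problems
\begin{align}
-\Delta u-\kappa^2u&=0\ \text{ in }\Omega, & u&=0\ \text{ on }\partial\Omega,
\tag{D}\\
-\Delta u-\kappa^2u&=0\ \text{ in }\Omega, & \partial_{\mathbf n}u&=0\
\text{ on }\partial\Omega, \tag{N}\\
\curl\curl u-\kappa^2u&=0\ \text{ in }\Omega, & \mathbf n\times u&=0\
\text{ on }\partial\Omega, \tag{M}
\end{align}
and $u-\ui$ is radiating, in the sense of Sommerfeld or Silver--M\"uller. We
want to solve them with Galerkin boundary element methods (BEM) and Calder\'on
preconditioning \cite{StW98,ChN02,Hip06}, with bounds that do not depend on how
thin the plates are.

If the plates have no thickness, $D$ is a \emph{multi-screen} $\Gamma$. Claeys
and Hiptmair \cite{ClH13,ClH16} describe this case by multi-valued traces, which
one pictures on a virtual inflated screen. Quotient-space BEM \cite{CGHU21}
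discretizes the first-kind boundary integral equations (BIEs) on that virtual
surface and accepts a large nullspace of single-valued traces. Cools and
Urz\'ua-Torres \cite{CoU22} observed that the closed-surface Calder\'on
preconditioner fails there. They replaced it by a block diagonal one, with a
condition number bound of order $(1+|\log h|)^2$ for (D) and (N) on the
multi-screens they call type~A. Their analysis assumes certain projections, one
of which was built in \cite{Ave22}. For the Laplace hypersingular equation, a
substructuring method with a squared logarithm covers general polygonal
multi-screens \cite{ACH23}. Bounds without logarithms are known for screens
parametrized over a disk \cite{HJU20}.

The approach of \cite{CGHU21,CoU22} needs the nullspace to be exact. As
\cite{CoU22} points out, the meshes on the front and the back must agree, and
even quadrature errors should leave the nullspace intact. This suggests our
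question: \emph{does Calder\'on preconditioning survive when the screen really
is inflated a little, or when its two sides carry different meshes?} Either
change turns exact null vectors into approximate ones, and we will see that the
first-kind system then degenerates.

For thin bodies, this type of degeneracy is known as thin-shape breakdown
\cite{Mar91}. It also affects the standard combined field operator for (D)
\cite[Section~4.6]{BCGLL11}. The classical remedy in engineering is to use both
the conventional and the hypersingular BIE \cite{KRL94}, for instance in the
combination of Burton and Miller \cite{BuM71}, and we follow this idea. However,
we know of no proof that a boundary element method is stable, or well
conditioned, uniformly in thickness and mesh size. The analyses of regularized
and preconditioned combined field equations \cite{BuH05,LeC23} concern a fixed
Lipschitz domain. Bounds that are uniform over classes containing both obstacles
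and screens are available for the continuous scattering problems
\cite{MeR13,LRX16}.

We answer the question by making the inflated screen a real surface $\Sigma$ of
fixed thickness. Section~\ref{sec:setting} shows that the multi-screen and a
whole family of its thickenings can be parametrized over $\Sigma$, with uniform
control of their exteriors. In Section~\ref{sec:main}, we add the second-kind
equation in least-squares form and precondition with the ordinary Calder\'on
preconditioner of $\Sigma$. Theorem~\ref{thm:main} gives stability,
quasi-optimality and a bounded condition number for (D), (N) and (M) at fixed
$\kappa$. It holds uniformly over the scatterers of Definition~\ref{def:class},
under a standard assumption on the meshes of $\Sigma$ alone. Keeping one
Calder\'on preconditioner while the shape varies has been studied for shape
uncertainty in \cite{EsJ26}. Here the shape may collapse, so the equation has to
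change as well.

Even at zero thickness, the new system needs neither the logarithm, nor the
restriction to type~A, nor the assumed projections, nor the matching meshes of
\cite{CoU22}. Its price is five dense matrix-vector products per application
instead of two. Section~\ref{sec:block} therefore treats a cheaper variant for
acoustic scatterers of small volume, with a small coupling parameter. For (N) it
admits a block Calder\'on preconditioner, and on quasi-uniform meshes the bound
$(1+|\log h|)^2$ then holds uniformly in the thickness. The technical lemmas are
proved in Appendix~\ref{app}.

\section{Inflated Multi-Screens}
\label{sec:setting}

\subsection{Geometry}

Let $\Oh\subset\R^3$ be a connected open set whose complement is a compact
subset of the open ball $B_R$. We assume that $\Sigma=\partial\Oh$ is a closed
polyhedral surface with $\Oh$ on one side of it, and we put $B=B_{2R}$. Such a
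surface can be flattened locally by piecewise linear bi-Lipschitz maps. The
trace and embedding theorems used below are local and invariant under these
maps, so $\Sigma$ need not be locally a graph.

\begin{definition}[Admissible scatterers]
\label{def:class}
Fix $L\geq1$. The class $\F$ consists of all injective maps $\Phi:\Oh\to\R^3$
that equal the identity outside $B_R$ and are such that every point of $\Oh$ has
a neighbourhood in which
\[
L^{-1}|\p-\q|\leq|\Phi(\p)-\Phi(\q)|\leq L|\p-\q| .
\]
The \emph{exterior domain} of $\Phi$ is the connected open set
$\Omega=\Phi(\Oh)$, and its \emph{scatterer} is $D=\R^3\setminus\Omega$.
\end{definition}

Nothing is assumed about the interior of $D$, which may be empty. Each
$\Phi\in\F$ extends to $\Sigma$ with a uniform Lipschitz constant, but the
extension may place different parts of $\Sigma$ on top of each other.

We say that a polyhedral set $\Gamma$ has \emph{no point contacts} if every
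sufficiently small sphere around any given point of $\Gamma$ meets $\Gamma$ in a
connected set. This allows arbitrary junction lines, whether or not they end on
the rim of the screen.

\begin{proposition}[Inflation]
\label{prop:inflate}
Let $\Gamma\neq\emptyset$ be a finite union of closed triangles and, possibly,
tetrahedra, with connected complement and no point contacts. Then there are
$\Oh$, $R$, $L$, constants $c,c'>0$ and maps $\Phi_\eps\in\F$, $0\leq\eps\leq1$,
whose scatterers satisfy
\begin{equation}
\label{eq:thick}
\{\dist(\cdot,\Gamma)\leq c\eps\}\subset D_\eps\subset
\{\dist(\cdot,\Gamma)\leq c'\eps\}.
\end{equation}
In particular, $D_0=\Gamma$.
\end{proposition}

\begin{proof}
Triangulate a large cube $Q$ so that $\Gamma$ is a subcomplex in its interior.
Take disjoint copies of the tetrahedra not contained in $\Gamma$, and glue them
along the triangles not contained in $\Gamma$, as for the fractured meshes of
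\cite{ACH22}. We obtain a compact polyhedron $\mathcal M$ and a map
$\pi:\mathcal M\to Q$ that is isometric on each tetrahedron. With
$S=\pi^{-1}(\Gamma)$, it restricts to a homeomorphism
$\mathcal M\setminus S\to Q\setminus\Gamma$.

A point of $S$ has a neighbourhood that is a cone over one component of a small
sphere cut open along $\Gamma$. The set removed from the sphere is connected and
is not a single point, so this component is a disk. Hence $\mathcal M$ is a
piecewise linear manifold with boundary $S\cup\partial Q$. By the collar theorem
\cite[Chapter~2]{RoS72}, there is a piecewise linear embedding
$\iota:S\times[0,3]\to\mathcal M\setminus\partial Q$ onto a neighbourhood of
$S$, with $\iota(s,0)=s$. Put $\theta=\pi\circ\iota$ and
\[
D_\eps=\Gamma\cup\theta(S\times[0,\eps]),\qquad \Oh=\R^3\setminus D_1,\qquad
\Sigma=\theta(S\times\{1\}).
\]
Define
\[
\Phi_\eps(\theta(s,t))=\theta\bigl(s,\eps+(2-\eps)(t-1)\bigr)
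\quad\text{for }1<t\leq2,
\]
and let $\Phi_\eps$ be the identity on the rest of $\Oh$. This is a piecewise
linear homeomorphism onto $\R^3\setminus D_\eps$. The derivative of $\theta$
takes finitely many values, all invertible, and $1\leq2-\eps\leq2$. Thus the
derivatives of $\Phi_\eps$ and $\Phi_\eps^{-1}$ are bounded independently of
$\eps$. Finally, $\theta$ is Lipschitz, and the coordinate $t$, extended by the
value $3$, is Lipschitz along paths in $\mathcal M$ and vanishes on $S$. These
two facts give \eqref{eq:thick}.
\end{proof}

\begin{remark}
Rims need not be tapered. In a cross-section, the collar $\theta(s,t)=(-t,s)$ for
$|s|\leq t$ and $\theta(s,t)=(|s|-2t,\,t\operatorname{sign}s)$ for $|s|\geq t$
produces the square-cut plates $[-\eps,\infty)\times[-\eps,\eps]$.
\end{remark}

From now on $\F$ and $\kappa$ are fixed. The symbol $\lesssim$ hides constants
that are independent of $\Phi\in\F$ and of the mesh size $h$.

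\subsection{Trace Spaces}

Let $\dd=\nabla$ for (D) and (N), and $\dd=\curl$ for (M). We write
$H(\dd,\Omega)$ for the graph space, and
\[
a_G(w,v)=\int_G \dd w\cdot\dd v-\kappa^2\,w\cdot v,\qquad G\subset\R^3 .
\]
The pull-back $\Phi^*v$ is $v\circ\Phi$ for functions and
$\sum_k(v_k\circ\Phi)\nabla\Phi_k$ for vector fields. It is an isomorphism
$H(\dd,\Omega)\to H(\dd,\Oh)$ that preserves compact supports. Its norm and that
of its inverse are bounded in terms of $L$.

We define $\gamma v$ as the trace, or tangential trace, of $\Phi^*v$ on
$\Sigma$. Then $\gamma$ maps onto $H^{1/2}(\Sigma)$, or onto
$H^{-1/2}(\curl_\Sigma,\Sigma)$, and its kernel is the closure of the test
functions in $\Omega$. It is uniformly bounded and has a uniformly bounded right
inverse with supports in $\overline{B_R}$. For a solution $w$ of the
differential equation in $\Omega$ with locally finite energy up to the boundary,
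the Neumann trace $\nu w$ is defined by
\[
\langle\nu w,\gamma v\rangle=a_\Omega(w,v)\qquad
\text{for all }v\in H(\dd,\Omega)\text{ with bounded support.}
\]
The bracket is the bilinear duality pairing, written in either order. When $D$
is a multi-screen, $\gamma$ and $\nu$ identify the multi-trace spaces of
\cite{ClH13,ClH16} with the ordinary trace spaces of $\Sigma$.

The primal space $\X$ and its dual $\Y$ are
\begin{itemize}
\item $\X=H^{-1/2}(\Sigma)$ and $\Y=H^{1/2}(\Sigma)$ for (D);
\item $\X=H^{1/2}(\Sigma)$ and $\Y=H^{-1/2}(\Sigma)$ for (N);
\item $\X=H^{-1/2}(\Div_\Sigma,\Sigma)$ and $\Y=H^{-1/2}(\curl_\Sigma,\Sigma)$
for (M).
\end{itemize}
For the imaginary wave number $i$, the weakly singular, hypersingular and
electric field operators \emph{of the surface $\Sigma$} are real, symmetric and
elliptic; see \cite{McL00} and \cite[Corollary~3.4]{LeC23}. We use their forms
as the inner products of $\X$ and $\Y$, after a rotation by $90^\circ$ in the
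case of $H^{-1/2}(\curl_\Sigma,\Sigma)$. They do not depend on $\Phi$.

For (M) we need two consequences of the description of the trace spaces in
\cite{BCS02}. First,
\begin{equation}
\label{eq:divnorm}
\|\Div_\Sigma y\|_{H^{-1/2}(\Sigma)}\lesssim\|y\|_\X\lesssim
\|y\|_{L^2(\Sigma)}+\|\Div_\Sigma y\|_{H^{-1/2}(\Sigma)} .
\end{equation}
Second, a set of tangential fields that are bounded in $L^2(\Sigma)$ together
with their surface curls is relatively compact in $\Y$.

\subsection{First-Kind and Second-Kind BIEs}

Let $\ON$ be convolution with $e^{i\kappa|\p|}/(4\pi|\p|)$. It maps
distributions in $H^{-1}(\R^3)$ with support in $\overline{B_R}$ boundedly into
$H^1(B)$. As in \cite{Cos88,ClH13}, we build the layer potential $\Psi$ from
$\ON$, which avoids any reference to the interior of $D$.

For (D) and (M), a density $y\in\X$ defines the distribution
$j_y(v)=\langle y,\gamma(v|_\Omega)\rangle$, which is supported in $D$. We set
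\[
\Psi y=\ON j_y\ \text{ for (D)},\qquad
\Psi y=\ON j_y+\kappa^{-2}\nabla\ON\Div j_y\ \text{ for (M)},\qquad
\OA=\gamma\Psi,\quad \OC=\nu\Psi .
\]
For (N), we choose $U\in H^1(\Omega)$ with bounded support and $\gamma U=y$, let
$F_U$ be the distribution $v\mapsto a_\Omega(U,v)$ on $\R^3$, and set
\[
\Psi y=1_\Omega U-\ON F_U,\qquad
\nabla\Psi y:=1_\Omega\nabla U-\nabla\ON F_U,\qquad
\OA=-\nu\Psi,\quad\OC=\gamma\Psi .
\]
Here $\nabla\Psi y$ is the broken gradient of the double layer potential. The
choice of $U$ is irrelevant, since $\gamma U=0$ implies $\ON F_U=1_\Omega U$.

In each case $w=\Psi y$ is a radiating solution in $\Omega$. We denote its far
field by $w_\infty$, and put
\[
\|w\|_B^2=\int_B|w|^2+|\dd w|^2,\qquad \OH=\mathsf{Id}-\OC .
\]
Thus $\OA:\X\to\Y$ is the weakly singular, the negative hypersingular, or the
electric field operator of the scatterer. If $D$ is a Lipschitz polyhedron,
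$\OH:\X\to\X$ is the usual second-kind operator, that is,
$\frac12\mathsf{Id}$ plus an operator of double layer type. On a multi-screen it
contains a further local term from the opposite side.

Interior estimates and Green's representation show that, for a radiating
solution $w$ outside $\overline{B_R}$, a compact set
$G\subset\R^3\setminus\overline{B_R}$ and $k\geq0$,
\begin{equation}
\label{eq:outside}
\|w_\infty\|_{L^2(\mathbb S^2)}+\|w\|_{C^k(G)}\leq
c_{G,k}\|w\|_{L^2(B\setminus B_R)} .
\end{equation}
For the acoustic problems we also use the sign $\sigma=1$ for (D) and
$\sigma=-1$ for (N), and the form
\[
e(w,w')=\int_B\bigl(\nabla w\cdot\overline{\nabla w'}-\kappa^2w\overline{w'}\bigr)
-\int_{\partial B}\partial_rw\,\overline{w'} .
\]

\begin{lemma}
\label{lem:basic}
Let $\Phi\in\F$ and $y,z\in\X$.
\begin{enumerate}
\item[i)] $\|\OA y\|_\Y+\|\OC y\|_\X\lesssim\|\Psi y\|_B\lesssim\|y\|_\X$.
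\item[ii)] $\Im\langle\OA y,\bar y\rangle=
\kappa\|(\Psi y)_\infty\|^2_{L^2(\mathbb S^2)}$.
\item[iii)] For (D) and (N),
$\sigma\Re\langle\OA y,\bar y\rangle=\Re e(\Psi y,\Psi y)$ and
$|\langle\OA y,\bar z\rangle|\lesssim\|\Psi y\|_B\|\Psi z\|_B$.
\item[iv)] Let $u$ be the total field. Put
$(x,f,g)=(\nu u,-\gamma\ui,\nu\ui)$ for (D) and (M), and
$(x,f,g)=(\gamma u,\nu\ui,\gamma\ui)$ for (N). Then $u=\ui+\Psi x$ in $\Omega$,
and
\begin{equation}
\label{eq:bies}
\OA x=f,\qquad \OH x=g .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The distributions $j_y$ and $\Div j_y$, as well as $F_U$ for a suitable $U$
supported in $\overline{B_R}$, have $H^{-1}$-norms $\lesssim\|y\|_\X$. Together
with the uniform bounds for $\gamma$ and its right inverse, this gives i).

For (D), Green's formula in $B$ yields
$\langle\OA y,\bar z\rangle=\overline{e(\Psi z,\Psi y)}$. For (N), the function
$w=\Psi y$ and its broken gradient satisfy $-\Div(\nabla w)=\kappa^2w$ in all of
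$\R^3$. Hence $e(w,v)=0$ for every $v\in H^1(B)$. Writing
$\Psi z=1_\Omega U-\ON F_U$, we get
$e(\Psi y,\Psi z)=a_\Omega(w,\bar U)=-\langle\OA y,\bar z\rangle$. With
\eqref{eq:outside}, these identities prove iii). They also prove ii), because
$\Im\int_{\partial B}\partial_rw\,\bar w=\kappa\|w_\infty\|^2$. For (M), the
equation $\curl\curl w-\kappa^2w=j_y$ gives
\[
\overline{\langle\OA y,\bar y\rangle}=a_B(w,\bar w)
+\int_{\partial B}(\mathbf n\times\curl w)\cdot\bar w ,
\]
and the last integral has imaginary part $-\kappa\|w_\infty\|^2$.

We turn to iv). For (D) and (M), the field $1_\Omega u-\ui$ lies in
$H_{\mathrm{loc}}(\dd,\R^3)$, is radiating, and has source $j_x$. So it equals
$\Psi x$. For (N), take $U=\chi u$, where $\chi\in C_c^\infty(B)$ equals $1$
near $\overline{B_R}$. Since $\nu u=0$, we have
$F_U=a_{\R^3}(\ui-(1-\chi)u,\cdot)$. The function $\ui-(1-\chi)u$ is radiating,
so it equals $\ON F_U$, and again $\Psi x=1_\Omega u-\ui$. Taking both traces
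gives \eqref{eq:bies}.
\end{proof}

The total field exists and is unique for each $\Phi\in\F$, because the Rellich
and Maxwell compactness properties carry over from $\Oh$; see \cite{PWW01} and
\cite[Section~2]{LRX16}.

\section{Calder\'on Preconditioning on the Inflated Screen}
\label{sec:main}

Let $\mathcal T_h$ be a sequence of shape-regular triangulations of $\Sigma$
with $h\to0$. We use the following pairs of spaces of equal dimension
\cite{BuC07}:
\begin{itemize}
\item for (D), piecewise constants $\X_h$ and continuous piecewise linear dual
functions $\Y_h$;
\item for (N), continuous piecewise linears $\X_h$ and constants on the
barycentric dual cells $\Y_h$;
\item for (M), lowest-order Raviart--Thomas fields $\X_h$ and curl-conforming
Buffa--Christiansen fields $\Y_h$.
\end{itemize}

\begin{assumption}
\label{ass:mesh}
The best approximation errors in $\X_h$ and $\Y_h$ tend to zero for every
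element of $\X$ and $\Y$, respectively, and
\[
\|y_h\|_\X\lesssim\sup_{\psi_h\in\Y_h\setminus\{0\}}
\frac{|\langle y_h,\bar\psi_h\rangle|}{\|\psi_h\|_\Y}
\qquad\text{for all }y_h\in\X_h .
\]
\end{assumption}

This is the usual setting of Calder\'on preconditioning on a closed surface;
sufficient mesh conditions are given in \cite{Ste03,BuC07}. The assumption does
not involve $\Phi$. In particular, it asks for no relation between $h$ and the
thickness, and none between triangles that $\Phi$ places on top of each other.
It implies that the projections $\Pi_h:\X\to\X_h$, defined by
$\langle\Pi_hy-y,\psi_h\rangle=0$ for all $\psi_h\in\Y_h$, are uniformly bounded.

\subsection{The first-kind equation is not enough}

\begin{proposition}
\label{prop:fail}
Consider problem (N).
\begin{enumerate}
\item[i)] For all $\Phi\in\F$ and all $h$,
\[
\inf_{y_h\in\X_h\setminus\{0\}}\frac{\|\OA y_h\|_\Y}{\|y_h\|_\X}
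\lesssim|D|^{1/2}+h^{1/2}.
\]
\item[ii)] Let $D$ be a flat square. Give both sides the same triangulation, and
then move one interior vertex of the back by a distance $\tau$ in a fixed
direction. Let $\mat A_\tau$ be the Galerkin matrix of $\OA$ in the nodal basis,
and let $\mat P_\tau$ be any matrices that converge to an invertible matrix as
$\tau\downarrow0$. Then the ratio of the largest to the smallest non-zero
singular value of $\mat P_\tau\mat A_\tau$ tends to infinity.
\end{enumerate}
\end{proposition}

\begin{proof}
i) Let $v$ be a plane wave of modulus one and $y=\gamma v$, so that
$\|y\|_\X\gtrsim1$. With $U=\chi v$ we have
$F_U=a_{\R^3}(\chi v,\cdot)-a_D(v,\cdot)$, and therefore
$\Psi y=-1_Dv+\ON a_D(v,\cdot)$. Hence $\|\OA y\|_\Y\lesssim|D|^{1/2}$. The
function $y$ is uniformly Lipschitz, so its nodal interpolant differs from it by
$O(h^{1/2})$ in $\X$.

ii) If $y_h$ is in the kernel of $\mat A_\tau$, then $\Psi y_h=0$ by
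Lemma~\ref{lem:basic}\,ii) and Rellich's lemma. So $U=\ON F_U$ has no jump, and
$y_h$ takes the same values on both sides. Conversely, such a $y_h$ has an
extension $U\in H^1(\R^3)$, and then $\Psi y_h=0$. Thus the kernel consists of
the functions that are piecewise linear on both meshes. For small $\tau>0$, the
front hat function of the chosen vertex is not among them, since its only
maximum is not at a vertex of the back. Therefore
$\operatorname{rank}\mat A_\tau>\operatorname{rank}\mat A_0\geq1$, while
$\mat A_\tau\to\mat A_0$. The claim follows by continuity of singular values.
\end{proof}

By i), no uniformly bounded preconditioner makes $\OA$ uniformly invertible on
thin bodies. This includes the weakly singular operator of the scatterer itself.
By ii), an arbitrarily small mismatch between front and back spoils the
conditioning even at fixed $h$.

\subsection{Adding the second-kind equation}

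The remedy comes from the splitting $y=\OH y+\OC y$. The term $\OC y$ is
controlled by the potential $\Psi y$, with a constant that depends only on the
exterior domain, and the energy of $\Psi y$ is what $\OA$ measures. So $\OH$
sees whatever $\OA$ misses. We fix any $\eta>0$ and define
\[
t_h(y,z)=\langle\OA y,\bar z\rangle+i\eta\,(\Pi_h\OH y,\Pi_h\OH z)_\X,
\qquad y,z\in\X .
\]
The discrete problem is to find $x_h\in\X_h$ such that
\begin{equation}
\label{eq:method}
t_h(x_h,z_h)=\langle f,\bar z_h\rangle+i\eta\,(\Pi_hg,\Pi_h\OH z_h)_\X
\qquad\text{for all }z_h\in\X_h .
\end{equation}

\subsection{Implementation}

Let $(\varphi_k)$ and $(\psi_k)$ be real bases of $\X_h$ and $\Y_h$.
\begin{enumerate}
\item On the scatterer, assemble
$\mat A_{kl}=\langle\OA\varphi_l,\varphi_k\rangle$ and
$\mat H_{kl}=\langle\OH\varphi_l,\psi_k\rangle$.
\item On $\Sigma$, assemble the sparse matrix
$\mat M_{kl}=\langle\varphi_l,\psi_k\rangle$ and the Gram matrices
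$\widehat{\mat A}$ of $\X_h$ and $\widehat{\mat B}$ of $\Y_h$. The last two are
standard closed-surface BEM matrices for the wave number $i$.
\item Apply the system matrix and the preconditioner in the factored forms
\[
\mat T=\mat A+i\eta\,(\mat M^{-1}\mat H)^*\widehat{\mat A}\,\mat M^{-1}\mat H,
\qquad \mat P=\mat M^{-1}\widehat{\mat B}\,\mat M^{-T}.
\]
\end{enumerate}
The same $\mat P$ serves all thicknesses. If $\Phi$ is affine on each triangle,
then $\X_h$ is transported to the usual boundary element space on the scatterer.
Otherwise the elements are parametric. They may fold around a narrow rim, which
the mesh does not have to resolve.

\subsection{Condition number estimates}

We write $\kappa_{sp}$ for the ratio of the largest to the smallest modulus of
an eigenvalue.

\begin{theorem}
\label{thm:main}
Fix $\kappa>0$, $\eta>0$, the class $\F$ and a mesh sequence satisfying
Assumption~\ref{ass:mesh}. For each of (D), (N) and (M) there are $c_1,c_2>0$
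such that the following holds for all $\Phi\in\F$ and all $h$.
\begin{enumerate}
\item[i)] For all $y_h\in\X_h$,
\[
\sup_{z_h\in\X_h\setminus\{0\}}\frac{|t_h(y_h,z_h)|}{\|z_h\|_\X}
\geq c_1\|y_h\|_\X .
\]
For (D) and (N), moreover, $|t_h(y_h,y_h)|\geq c_1\|y_h\|_\X^2$.
\item[ii)] Problem \eqref{eq:method} has a unique solution, and
\[
\|x-x_h\|_\X+\|u-\ui-\Psi x_h\|_{H(\dd,\Omega\cap B)}
\leq c_2\inf_{y_h\in\X_h}\|x-y_h\|_\X .
\]
\item[iii)] The singular values of $\mat P^{1/2}\mat T\mat P^{1/2}$ lie in
$[c_1,c_2]$. In particular, $\kappa_{sp}(\mat P\mat T)\leq c_2/c_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose the first estimate in i) fails. Then there are $\Phi_n\in\F$, mesh sizes
$h_n$ and $y_n\in\X_{h_n}$ with $\|y_n\|_\X=1$ such that $t_n(y_n,\cdot)\to0$ in
the dual norm of $\X_{h_n}$. An index $n$ marks the objects belonging to
$\Phi_n$ and $h_n$. Passing to a subsequence, we may assume that $h_n$ is
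constant or tends to zero.

\emph{Step 1: the imaginary part.} By Lemma~\ref{lem:basic}\,ii), both terms of
$t_n(y_n,y_n)$ have non-negative imaginary part. Hence
\begin{equation}
\label{eq:step1}
\Im\langle\OA_ny_n,\bar y_n\rangle\to0,\qquad\|\Pi_n\OH_ny_n\|_\X\to0 .
\end{equation}
Lemma~\ref{lem:silent} now gives $\OC_ny_n\wto0$ in $\X$.

\emph{Step 2: weak convergence.} We have
\begin{equation}
\label{eq:split}
y_n=\Pi_n\OH_ny_n+\Pi_n\OC_ny_n .
\end{equation}
The last term tends weakly to zero. This is clear if $h_n$ is constant.
Otherwise, given $\psi\in\Y$, choose $\psi_n\in\Y_{h_n}$ with $\psi_n\to\psi$.
Then
\[
\langle\Pi_n\OC_ny_n,\psi\rangle=\langle\OC_ny_n,\psi_n\rangle+o(1)
=\langle\OC_ny_n,\psi\rangle+o(1)\to0 .
\]
Thus $y_n\wto0$.

\emph{Step 3: strong convergence.} The operators $\Pi_n\OH_n$ are uniformly
bounded. So \eqref{eq:step1} and the hypothesis on $t_n$ show that
$\OA_ny_n\to0$ in the dual norm of $\X_{h_n}$. By Lemma~\ref{lem:weak},
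$\|\Psi_ny_n\|_B\to0$, and hence $\|\OC_ny_n\|_\X\to0$. Now \eqref{eq:split}
gives $\|y_n\|_\X\to0$, a contradiction.

Steps 1 and 2 used only $t_n(y_n,y_n)\to0$. For (D) and (N),
Lemma~\ref{lem:weak} needs only $\langle\OA_ny_n,\bar y_n\rangle\to0$, which
follows from this and \eqref{eq:step1}. So the same argument proves the second
estimate in i).

The forms $t_h$ are uniformly bounded on $\X\times\X$, and by \eqref{eq:bies}
the exact density $x$ satisfies \eqref{eq:method}. Hence
$\|x_h-y_h\|_\X\lesssim\|x-y_h\|_\X$ for all $y_h\in\X_h$. With
Lemma~\ref{lem:basic}\,i) and iv), this gives ii).

Finally, if $\mat y$ is the coefficient vector of $y_h$, then
\[
\mat y^*\mat P^{-1}\mat y=(\mat M\mat y)^*\widehat{\mat B}^{-1}\mat M\mat y
=\sup_{\psi_h\in\Y_h\setminus\{0\}}
\frac{|\langle y_h,\bar\psi_h\rangle|^2}{\|\psi_h\|_\Y^2},
\]
which is uniformly equivalent to $\|y_h\|_\X^2$ by Assumption~\ref{ass:mesh}. So
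iii) restates the boundedness of $t_h$ and i).
\end{proof}

\begin{remark}
By iii), conjugate gradients for the normal equations of
$\mat P^{1/2}\mat T\mat P^{1/2}$ converge at a linear rate independent of $h$
and $\Phi$. For (D) and (N), the numerical range of this matrix stays away from
the origin, so the same holds for GMRES \cite{EES83}. These properties survive
any perturbation of the matrix that is smaller in norm than a fixed constant.
There is no nullspace that quadrature or compression would have to preserve.
\end{remark}

For the acoustic problems, the best approximation error is uniformly small as
well.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, consider (D) or (N) with a fixed
incident field. Then there is $s>0$ such that $\|x-x_h\|_\X\lesssim h^s$ for all
$\Phi\in\F$.
\end{corollary}

\begin{proof}
By stability, $\|x_h\|_\X\lesssim1$. Since $x_h\to x$ for each $\Phi$, we get
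$\|x\|_\X\lesssim1$ and $\|u\|_{H^1(\Omega\cap B)}\lesssim1$. With $\chi$ as
above, the function $\chi\,(u\circ\Phi)$ solves a divergence-form equation in
$\Oh\cap B$ with homogeneous Dirichlet or Neumann conditions. Its right-hand
side is uniformly bounded in $L^2$, and its measurable coefficients have
ellipticity bounds that depend only on $L$. By Gr\"oger's theorem \cite{Gro89},
such solutions are bounded in $W^{1,p}$ for some $p>2$, where $p$ and the
constant depend only on the domain and the ellipticity bounds. So $\gamma u$ is
bounded in $W^{1-1/p,p}(\Sigma)$, and $\nu u$ is bounded in the dual of
$W^{1/p,p'}(\Sigma)$. For $0<s<\frac12-\frac1p$, it follows that $x$ is bounded
in $H^{1/2+s}(\Sigma)$ for (N) and in $H^{-1/2+s}(\Sigma)$ for (D). Standard
approximation estimates and Theorem~\ref{thm:main}\,ii) finish the proof.
\end{proof}

\section{Block Calder\'on Preconditioning for Thin-Walled Scatterers}
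\label{sec:block}

For (D) and (N) on scatterers of small volume, it is enough to add one term to
the preconditioned first-kind system. Let $b$ be an inner product on $\Y_h$ with
Gram matrix $\mat B$, and let $\mat P_b=\mat M^{-1}\mat B\mat M^{-T}$. With
$\mat f_k=\langle f,\varphi_k\rangle$ and $\mat g_k=\langle g,\psi_k\rangle$, we
consider
\begin{equation}
\label{eq:cheap}
(\mat P_b\mat A+i\eta\,\mat M^{-1}\mat H)\,\mat x
=\mat P_b\mat f+i\eta\,\mat M^{-1}\mat g .
\end{equation}
This takes three dense products per application. We assume that, for all
$\psi_h\in\Y_h$,
\begin{equation}
\label{eq:b}
\|\psi_h\|_\Y^2\lesssim b(\psi_h,\psi_h)\leq\Theta_h\|\psi_h\|_\Y^2,
\qquad\text{and for (N) also}\quad
b(\psi_h,\psi_h)\lesssim\|\psi_h\|_{L^2(\Sigma)}^2 .
\end{equation}
The inner product of $\Y$ qualifies, with $\Theta_h=1$.

\begin{theorem}
\label{thm:block}
Consider (D) or (N) under Assumption~\ref{ass:mesh} and \eqref{eq:b}. There is
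$\eta_0>0$, and for each $\eta\in(0,\eta_0]$ there are $v_0,c>0$, such that the
following holds for all $h$ and all $\Phi\in\F$ with $|D|\leq v_0$. The system
\eqref{eq:cheap} has a unique solution $x_h$, and
\[
\kappa_{sp}(\mat P_b\mat A+i\eta\,\mat M^{-1}\mat H)\leq c\,\Theta_h,\qquad
\|u-\ui-\Psi x_h\|_{H^1(\Omega\cap B)}\leq c\inf_{y_h\in\X_h}\|x-y_h\|_\X .
\]
\end{theorem}

Note that $\Theta_h$ does not enter the error estimate. The proof absorbs a
double layer term into an energy, much as in the analysis of the
Johnson--N\'ed\'elec coupling \cite{Say09}.

\begin{proof}
For $y,z\in\X$, put $(y,z)_h=\mat z^*\mat P_b^{-1}\mat y$, where $\mat y$ and
$\mat z$ are the coefficient vectors of $\Pi_hy$ and $\Pi_hz$. The associated
seminorm is
\[
|y|_h=\sup_{\psi_h\in\Y_h\setminus\{0\}}
\frac{|\langle y,\bar\psi_h\rangle|}{b(\psi_h,\psi_h)^{1/2}} .
\]
By \eqref{eq:b} and Assumption~\ref{ass:mesh},
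\begin{equation}
\label{eq:hnorm}
|y|_h\lesssim\|y\|_\X\ \text{ on }\X,\qquad
\|y_h\|_\X^2\lesssim\Theta_h|y_h|_h^2\ \text{ on }\X_h .
\end{equation}
For (N) we also have $\|y_h\|_{L^2(\Sigma)}\lesssim|y_h|_h$. To see this, test
with the $\psi_h$ that has the same nodal values as $y_h$. On a triangle $T$,
the pairing matrix has diagonal entries $22|T|/108$ and off-diagonal entries
$7|T|/108$, so it is positive definite.

Let $w=\Psi y_h$ and $E(y)=\|\Psi y\|_B^2+|y|_h^2$. H\"older's inequality,
followed by the Sobolev embedding for (D) and by Lemma~\ref{lem:L3} for (N),
gives
\begin{equation}
\label{eq:inside}
\|w\|^2_{L^2(D)}\leq|D|^{1/3}\|w\|^2_{L^3(B)}\lesssim|D|^{1/3}E(y_h).
\end{equation}

After multiplication by $\mat P_b^{-1}$, the system \eqref{eq:cheap} is the
Galerkin system of the form
\[
s_h(y,z)=\langle\OA y,\bar z\rangle+i\eta\,(\OH y,z)_h
=\langle\OA y,\bar z\rangle+i\eta\,(y,z)_h-i\eta\,(\OC y,z)_h .
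\]
We have $|\OC y_h|_h\lesssim\|w\|_B$. With the number $\mu\geq1$ from
Lemma~\ref{lem:garding} and with \eqref{eq:inside}, we obtain
\[
\sigma\Re s_h(y_h,y_h)+\mu\Im s_h(y_h,y_h)\geq
\tfrac12\|w\|_B^2+\mu\eta|y_h|_h^2-c_3\mu\eta\|w\|_B|y_h|_h
-c_4|D|^{1/3}E(y_h),
\]
where $c_3$ and $c_4$ do not depend on $\eta$. Let $\eta_0=1/(2c_3^2\mu)$. By
Young's inequality, the first three terms on the right add up to at least
$\frac14\|w\|_B^2+\frac12\mu\eta|y_h|_h^2$ for $\eta\leq\eta_0$. Choose $v_0$ so
that $c_4v_0^{1/3}\leq\frac12\min\{\frac14,\frac12\mu\eta\}$. With constants
that now depend on $\eta$, we conclude that
\[
|s_h(y_h,y_h)|\gtrsim E(y_h)\ \text{ on }\X_h,\qquad
|s_h(y,z)|\lesssim E(y)^{1/2}E(z)^{1/2}\ \text{ on }\X\times\X ,
\]
where the second bound uses Lemma~\ref{lem:basic}\,iii).

Hence \eqref{eq:cheap} is uniquely solvable. It is consistent by
\eqref{eq:bies}, so C\'ea's argument gives
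$E(x-x_h)\lesssim E(x-y_h)\lesssim\|x-y_h\|_\X^2$ for all $y_h\in\X_h$. This
implies the error estimate. Finally, an eigenvalue with eigenfunction $y_h$
equals $s_h(y_h,y_h)/|y_h|_h^2$, and
$|y_h|_h^2\leq E(y_h)\lesssim\Theta_h|y_h|_h^2$ by \eqref{eq:hnorm}.
\end{proof}

We apply this to a block preconditioner for (N). Let $\Gamma$ be a union of
triangles as in Proposition~\ref{prop:inflate}. Cut $\Sigma$ into
non-overlapping polyhedral Lipschitz pieces $\Sigma_1,\dots,\Sigma_m$, each of
which $\Phi_0$ maps in a bi-Lipschitz way onto a simple screen in $\Gamma$. This
is always possible, since one may take triangles on which $\Phi_0$ is affine.
Set
\begin{equation}
\label{eq:block}
b(\psi,\phi)=\sum_{l=1}^m\int_{\Sigma_l}\int_{\Sigma_l}
\frac{\psi(\p)\,\overline{\phi(\q)}}{4\pi|\Phi_0(\p)-\Phi_0(\q)|}
\,dS(\p)\,dS(\q).
\end{equation}
If the pieces are the sides of a type~A multi-screen, this is the block form of
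\cite{CoU22} with the static kernel. Unlike there, we keep the degrees of
freedom on the rim, where the total field does not vanish.

\begin{corollary}
Consider (N) for the scatterers $D_\eps$ of Proposition~\ref{prop:inflate}, with
the form \eqref{eq:block}. Let the meshes be quasi-uniform, resolve the pieces
$\Sigma_l$ and satisfy Assumption~\ref{ass:mesh}. For each sufficiently small
$\eta>0$ there is $\eps_0>0$ such that
\[
\kappa_{sp}(\mat P_b\mat A+i\eta\,\mat M^{-1}\mat H)\lesssim(1+|\log h|)^2
\qquad\text{for all }h\text{ and all }0\leq\eps\leq\eps_0,
\]
and the error estimate of Theorem~\ref{thm:block} holds.
\end{corollary}

\begin{proof}
The static single layer form on a simple screen is an equivalent inner product
on $\widetilde H^{-1/2}=(H^{1/2})'$, and $H^{1/2}$ is invariant under
bi-Lipschitz maps. So $b(\psi,\psi)$ is equivalent to
$\sum_l\|\psi\|^2_{\widetilde H^{-1/2}(\Sigma_l)}$. This gives the lower bound
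in \eqref{eq:b} by the triangle inequality, and also the $L^2$ bound. Piecewise
constants on a quasi-uniform mesh satisfy Heuer's inverse inequality
\[
\|\psi_h\|_{\widetilde H^{-1/2}(\Sigma_l)}\lesssim
(1+|\log h|)\|\psi_h\|_{H^{-1/2}(\Sigma_l)},
\]
stated in \cite[Appendix~A.1]{CoU22}. Applied on the barycentric refinement, it
gives $\Theta_h\lesssim(1+|\log h|)^2$. Since $|D_\eps|\lesssim\eps$ by
\eqref{eq:thick}, Theorem~\ref{thm:block} applies.
\end{proof}

\section{Conclusions}

The exact nullspace of quotient-space BEM is not needed for Calder\'on
preconditioning. Once the second-kind equation is added and the norms are taken
on a fixed inflated screen, the constants depend on the scatterer only through
its exterior. One method then covers thick bodies, thin bodies and multi-screens
in the class $\F$, with unrelated meshes on opposite sides.

The constants come from a compactness argument. They are not explicit in $L$ or
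$\kappa$, and neither are the thresholds $\eta_0$ and $v_0$ of
Theorem~\ref{thm:block}. Nothing is claimed for gaps in the exterior that close
up, since $L$ then blows up. We have not carried out numerical experiments, so
the practical size of the constants and the best choice of $\Sigma$ remain to be
studied.

\appendix
\section{Auxiliary Lemmas}
\label{app}

Throughout this appendix, $(\Phi_n)$ is a sequence in $\F$, and an index $n$
marks the objects belonging to $\Phi_n$.

\subsection{Potentials with small far fields}

Compactness of a class of scatterers is also the source of the uniform bounds in
\cite{MeR13,LRX16}. We only need an elementary version.

\begin{lemma}
\label{lem:compact}
A subsequence of $(\Phi_n)$ converges locally uniformly to some $\Phi\in\F$.
Along this subsequence, every compact subset of $\Omega=\Phi(\Oh)$ lies in
$\Omega_n$ for large $n$.
\end{lemma}

\begin{proof}
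Let $\delta(\p)=\dist(\p,\Sigma)$. For any $\Phi\in\F$, the maps $\Phi$ and
$\Phi^{-1}$ are $L$-Lipschitz on convex subsets of their domains. We claim that
\begin{equation}
\label{eq:ball}
r:=\dist(\Phi(\p),D)\geq\delta(\p)/L .
\end{equation}
Indeed, $\Phi^{-1}$ maps the open ball of radius $r$ around $\Phi(\p)$ into the
closed ball of radius $Lr$ around $\p$. If $Lr<\delta(\p)$, the latter is a
compact subset of $\Oh$. Its image would then contain the closed ball of radius
$r$ around $\Phi(\p)$, which meets $D$. This is impossible.

From \eqref{eq:ball} we get
$|\Phi(\p)-\Phi(\q)|\geq L^{-1}\min\{|\p-\q|,\delta(\p)\}$ for all
$\p,\q\in\Oh$. This inequality and the Lipschitz bound on balls pass to locally
uniform limits, and they imply injectivity and the local bi-Lipschitz bounds. So
the first claim follows from the Arzel\`a--Ascoli theorem. The second follows
from \eqref{eq:ball}, applied to $\Phi_n$.
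\end{proof}

\begin{lemma}
\label{lem:silent}
Let $y_n\in\X$ and $w_n=\Psi_ny_n$. Suppose that $\|w_n\|_B$ is bounded and that
$\Im\langle\OA_ny_n,\bar y_n\rangle\to0$. Then $\OC_ny_n\wto0$ in $\X$. For (D)
and (N), also $\|w_n\|_{L^2(\Omega_n\cap B)}\to0$.
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which
the claims hold. So let $\Phi_n\to\Phi$ as in Lemma~\ref{lem:compact}. The
components of $w_n$ solve the Helmholtz equation in $\Omega_n$. By interior
estimates and \eqref{eq:outside}, a subsequence converges in
$C^1_{\mathrm{loc}}(\Omega)$ to a radiating solution $w$, and the far fields
converge too. By Lemma~\ref{lem:basic}\,ii), $w_\infty=0$. Since $\Omega$ is
connected, Rellich's lemma and analyticity give $w=0$.

Consequently the functions $m_n=(|w_n|+|\dd w_n|)\circ\Phi_n$ tend to zero
pointwise in $\Oh$. They are bounded in $L^2(\Oh\cap B)$, so they tend to zero
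weakly in that space. Fix $\hat v\in H(\dd,\Oh)$ with support in
$\overline{B_R}$ and trace $\psi$, and define $v_n$ by $\Phi_n^*v_n=\hat v$. A
change of variables gives
\[
|\langle\nu_nw_n,\psi\rangle|=|a_{\Omega_n}(w_n,v_n)|
\lesssim\int_{\Oh\cap B}m_n\,(|\hat v|+|\dd\hat v|)\to0 .
\]
Thus $\nu_nw_n\wto0$. In the scalar cases we also have $w_n\circ\Phi_n\wto0$ in
$H^1(\Oh\cap B)$. Hence $\gamma_nw_n\wto0$, and $w_n\circ\Phi_n\to0$ in
$L^2(\Oh\cap B)$ by compact embedding.
\end{proof}

\begin{lemma}
\label{lem:garding}
For (D) and (N) there is $\mu\geq1$ such that, for all $\Phi\in\F$ and $y\in\X$,
\[
\sigma\Re\langle\OA y,\bar y\rangle+\mu\Im\langle\OA y,\bar y\rangle
\geq\tfrac12\|\Psi y\|_B^2-(1+\kappa^2)\|\Psi y\|_{L^2(D)}^2 .
\]
\end{lemma}

\begin{proof}
Let $w=\Psi y$. By Lemma~\ref{lem:basic}\,iii) and \eqref{eq:outside}, there is
a constant $c$ with
\[
\sigma\Re\langle\OA y,\bar y\rangle\geq\|w\|_B^2-(1+\kappa^2)\|w\|_{L^2(D)}^2
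-c\|w\|_{L^2(\Omega\cap B)}^2 .
\]
So we need $\mu$ such that
$c\|w\|^2_{L^2(\Omega\cap B)}\leq\frac12\|w\|_B^2
+\mu\Im\langle\OA y,\bar y\rangle$. If there were none, we would find $\Phi_n$
and $y_n$ with $\|w_n\|_B=1$ and
\[
c\geq c\|w_n\|^2_{L^2(\Omega_n\cap B)}>\tfrac12
+n\Im\langle\OA_ny_n,\bar y_n\rangle .
\]
This contradicts Lemma~\ref{lem:silent}.
\end{proof}

\subsection{Weakly vanishing densities}

\begin{lemma}
\label{lem:L3}
For (N), we have $\|\Psi y\|_{L^3(B)}\lesssim\|y\|_{L^2(\Sigma)}$ for all
$y\in\X$.
\end{lemma}

\begin{proof}
Let $\phi\in C_c^\infty(B)$ and $v=\ON\phi$. By the definition of $\Psi$,
\[
\int_B\Psi y\,\phi=\int_\Omega U\phi-a_\Omega(U,v)=-\int_\Omega\Div(U\nabla v).
\]
The functional $G\mapsto\int_\Omega\Div G$ is bounded on $W^{1,1}(\Omega)^3$. It
vanishes on compactly supported fields, and hence on all fields whose components
have zero trace. By Gagliardo's theorem \cite{Gag57}, every function in
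$L^1(\Sigma)$ has an extension in $W^{1,1}(\Oh)$ with comparable norm. Therefore
$|\int_\Omega\Div G|\lesssim\sum_k\|\gamma G_k\|_{L^1(\Sigma)}$. Using the trace
inequality $W^{1,3/2}(\Oh\cap B)\to L^2(\Sigma)$ and the Calder\'on--Zygmund
estimate, we get
\[
\Bigl|\int_B\Psi y\,\phi\Bigr|
\lesssim\|y\|_{L^2(\Sigma)}\sum_k\|\gamma\partial_kv\|_{L^2(\Sigma)}
\lesssim\|y\|_{L^2(\Sigma)}\|v\|_{W^{2,3/2}(B)}
\lesssim\|y\|_{L^2(\Sigma)}\|\phi\|_{L^{3/2}(B)} .
\qedhere
\]
\end{proof}

The next lemma takes the place of the discrete Hodge decomposition that is
customary for the electric field equation \cite{HiS02}. It involves only
$\Sigma$.

\begin{lemma}
\label{lem:div}
For (M) and every $y_h\in\X_h$, there is $z_h\in\X_h$ with
$\Div_\Sigma z_h=\Div_\Sigma y_h$ and
$\|z_h\|_{L^2(\Sigma)}\lesssim\|\Div_\Sigma y_h\|_{H^{-1}(\Sigma)}$.
\end{lemma}

\begin{proof}
The piecewise constant $\rho=\Div_\Sigma y_h$ has mean zero on each component of
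$\Sigma$. Hence there is a piecewise constant $q$ with
$\sum_e[q]_e[\bar r]_e=\int_\Sigma\rho\bar r$ for all piecewise constants $r$,
where $[\cdot]_e$ is the jump across the edge $e$. Let $z_h$ have flux $[q]_e$
through $e$. Then $\Div_\Sigma z_h=\rho$, and scaling gives
$\|z_h\|^2_{L^2(\Sigma)}\lesssim J:=\sum_e|[q]_e|^2=\int_\Sigma\rho\bar q$.

Average $q$ at the vertices to obtain a continuous piecewise linear function,
and add element bubbles to restore the element means of $q$. Call the result
$v$. On each triangle, the differences of the nodal values and the coefficient
of the bubble are bounded by a multiple of the sum of $|[q]_e|$ over the edges
that touch the triangle. So $\|\nabla_\Sigma v\|^2_{L^2(\Sigma)}\lesssim J$. By
Poincar\'e's inequality,
$J=\int_\Sigma\rho\bar v\lesssim\|\rho\|_{H^{-1}(\Sigma)}J^{1/2}$.
\end{proof}

\begin{lemma}
\label{lem:weak}
Let $y_n\in\X_{h_n}$ with $y_n\wto0$ in $\X$ and
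$\langle\OA_ny_n,\bar y_n\rangle\to0$. For (M), suppose in addition that
$\langle\OA_ny_n,\bar z_n\rangle\to0$ for every bounded sequence
$z_n\in\X_{h_n}$. Then $\|\Psi_ny_n\|_B\to0$.
\end{lemma}

\begin{proof}
We use the following consequence of \eqref{eq:outside} and the definition of
$e$. If $w_n$ are radiating Helmholtz solutions outside $\overline{B_R}$, then
\begin{equation}
\label{eq:star}
\|w_n\|_{L^2(B)}\to0\ \text{ and }\ \Re e(w_n,w_n)\to0
\quad\Longrightarrow\quad\|\nabla w_n\|_{L^2(B)}\to0 .
\end{equation}
For vector fields, $e$ is summed over the components.

\emph{Problem (N).} By compact embedding, $y_n\to0$ in $L^2(\Sigma)$. So
$\Psi_ny_n\to0$ in $L^2(B)$ by Lemma~\ref{lem:L3}. Now apply \eqref{eq:star} and
Lemma~\ref{lem:basic}\,iii).

\emph{Problem (D).} Let $j_n$ be the distribution defined by $y_n$ and $\Phi_n$.
For a fixed smooth $v$, the traces $\gamma_nv$ are uniformly Lipschitz, and
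hence relatively compact in $\Y$. Therefore
$j_n(v)=\langle y_n,\gamma_nv\rangle\to0$. As $j_n$ is bounded in
$H^{-1}(\R^3)$, it tends weakly to zero there. So $\ON j_n\to0$ in $L^2(B)$, and
we conclude as for (N).

\emph{Problem (M).} For a smooth vector field $v$ and $\Phi\in\F$,
\begin{equation}
\label{eq:tangential}
\gamma v=\sum_{k=1}^3(v_k\circ\Phi)\,\nabla_\Sigma\Phi_k .
\end{equation}
This field is uniformly bounded. So is its surface curl
$\sum_k\mathbf n\cdot(\nabla_\Sigma(v_k\circ\Phi)\times\nabla_\Sigma\Phi_k)$.
Hence the traces $\gamma_nv$ are again relatively compact in $\Y$. As before,
$j_n$ and $\rho_n=\Div j_n$ tend weakly to zero in $H^{-1}(\R^3)$, so that
$\ON j_n\to0$ and $\ON\rho_n\to0$ in $L^2(B)$.

By \eqref{eq:divnorm} and compact embedding, $\Div_\Sigma y_n\to0$ in
$H^{-1}(\Sigma)$. Lemma~\ref{lem:div} provides $z_n\in\X_{h_n}$ with
$\Div_\Sigma z_n=\Div_\Sigma y_n$ and $z_n\to0$ in $L^2(\Sigma)$. By
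\eqref{eq:divnorm}, the $z_n$ are bounded in $\X$. Let $j_n'$ be the
distribution defined by $z_n$ and $\Phi_n$. From \eqref{eq:tangential} and the
scalar trace theorem,
\[
\|j_n'\|_{H^{-1}(\R^3)}\lesssim\|z_n\|_{L^2(\Sigma)}\to0 .
\]
Moreover $\Div j_n'=\rho_n$, because
$(\Div j_y)(\phi)=\langle\Div_\Sigma y,\phi\circ\Phi\rangle$ for all $y\in\X$
and smooth $\phi$. By the definition of $\Psi_n$,
\begin{align*}
\langle\OA_ny_n,\bar z_n\rangle&=\langle\ON j_n,\overline{j_n'}\rangle
-\kappa^{-2}\langle\ON\rho_n,\bar\rho_n\rangle,\\
\langle\OA_ny_n,\bar y_n\rangle&=\langle\ON j_n,\overline{j_n}\rangle
-\kappa^{-2}\langle\ON\rho_n,\bar\rho_n\rangle .
\end{align*}
The first identity gives $\langle\ON\rho_n,\bar\rho_n\rangle\to0$, and then the
second gives $\langle\ON j_n,\overline{j_n}\rangle\to0$. By Green's formula,
these two numbers are the complex conjugates of $e(\ON\rho_n,\ON\rho_n)$ and
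$e(\ON j_n,\ON j_n)$. So \eqref{eq:star} shows that $\ON\rho_n$ and $\ON j_n$
tend to zero in $H^1(B)$. Hence
$\Psi_ny_n=\ON j_n+\kappa^{-2}\nabla\ON\rho_n\to0$ in $H(\curl,B)$.
\end{proof}

\end{document}
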